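# Soft-Thresholded Gaussian Process Regression on Correlated Images: Posterior Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Reich and Staicu proved posterior consistency for the soft-thresholded Gaussian process in scalar-on-image regression when the covariance matrix of the image has a bounded condition number. This excludes every continuous random field observed at increasing resolution. We prove consistency for the same prior, with rates, under polynomial ill-posedness of any degree, including Matérn images and Matérn prior kernels of arbitrary orders. For a prior kernel built from the sample covariance of the images, we prove a finite-sample oracle inequality with no condition on the design. It gives consistency for every continuous injective covariance, and adaptive minimax contraction without logarithmic loss over a range of smoothness. We also find the minimax rate for Matérn images. In three dimensions it is $n^{-1/4}$ for all sufficiently smooth latent functions.

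## 1 Introduction

In scalar-on-image regression a response is regressed on the pixels of an image, and the coefficient function is expected to vanish over much of the domain. Kang, Reich and Staicu (2016), henceforth KRS, model the coefficient as a soft-thresholded Gaussian process. Their Theorem 2 states that the posterior is consistent in $L^1$. Later work carries the construction to vector-valued images (Roy and Lan, 2022) and to neural networks (Wu, Wu and Kang, 2025).

Condition (4.2) of KRS keeps the eigenvalues of the image covariance matrix between two positive constants. For a mean-square continuous field on a refining grid, the condition number of this matrix diverges, so no normalization satisfies the condition. Estimating the coefficient is then an ill-posed inverse problem. We know of no consistency theorem for the coefficient under a thresholded Gaussian prior in this setting.

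Without thresholding, much is known. Minimax rates for functional linear regression are due to Hall and Horowitz (2007) and Cardot and Johannes (2010). Posterior rates in linear inverse problems are given by Knapik et al. (2011) and Gugushvili et al. (2020). Nickl (2023) and Giordano and Szabó (2026) treat nonlinear problems with Gaussian priors composed with smooth invertible links. Their sharp rates use Lipschitz estimates in negative Sobolev norms and higher Sobolev regularity of the posterior draws. Soft thresholding is neither smooth nor invertible, and supplies neither ingredient.

We obtain three main results.

1. The original prior is consistent under polynomial ill-posedness of any degree (Theorem 2). For the loss over pixels, no differentiability and no growth condition on the number of pixels are needed.
2. With a randomly scaled sample covariance as its kernel, the prior satisfies an oracle inequality for every set of images (Theorem 3).
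3. For Matérn images of order $a$ and latent smoothness $q<a$, this posterior adaptively attains the minimax rate $n^{-q/(2q+2a+d)}$. That rate remains minimax for $q<a+d/2$. For larger $q$ and $a>3/2$, the minimax rate is $n^{-1/4}$ (Theorem 4).

The proofs use the monotonicity of soft thresholding in place of smoothness. The main new step is a prior mass bound in the weak norm seen by the likelihood (Theorem 1). It rests on a finite-dimensional case of the Gaussian change of variables for nonlinear shifts (Ramer, 1974; Üstünel and Zakai, 1997). Our stability estimate adapts the Bregman distance argument of convex regularization, where square-root rates are familiar (Burger and Osher, 2004; Jin et al., 2009). The passage from prior mass to the posterior follows Ghosal et al. (2000).

## 2 Model

### 2.1 Scalar-on-image regression

Let $s_1,\dots,s_p$, with $p=p_n$, be pixels in a compact set $\mathcal B\subset\mathbb R^d$. The model of KRS is
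$$Y_i=W_i^{\rm T}\alpha+p^{-1/2}\sum_{j=1}^pX_{ij}\beta(s_j)+\sigma e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent standard normal variables, independent of the images. As in their theory, $\alpha$ and $\sigma$ are known, so we may take $\alpha=0$ and $\sigma=1$.

Identify a function with its vector of pixel values. Put $\langle u,v\rangle=p^{-1}\sum_ju_jv_j$, $\|u\|^2=\langle u,u\rangle$ and $Z_i=p^{1/2}X_i$. Then
$$Y_i=\langle Z_i,\beta\rangle+e_i.$$
Write $\Sigma=E(X_1X_1^{\rm T})$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^{\rm T}$. The data are denoted by $\mathcal D_n$, and $E_0$ is expectation under the true coefficient $\beta_0$.

### 2.2 Soft-thresholded Gaussian processes

Fix $\lambda>0$ and let $g(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ act pointwise. The prior $\mathcal{STGP}(\lambda,\kappa)$ is the law of $\beta=g(f)$, where $f$ is a measurable centred Gaussian process with kernel $\kappa$. The function $g$ is nondecreasing and 1-Lipschitz, and $|x-g(x)|\le\lambda$. In particular,
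$$\|g(f)-g(f')\|^2\le\langle g(f)-g(f'),\,f-f'\rangle.\tag{1}$$

## 3 Theoretical Properties

We first turn (1) into a stability estimate (Lemma 2) and a quantitative support theorem (Theorem 1). Sieves and tests (Lemmas 3 and 4) then give consistency (Theorem 2) and adaptation (Theorem 3). Theorem 4 gives the minimax rates. Proofs omitted from this section are in the appendices.

### 3.1 Notation and Definitions

For a positive semidefinite matrix $T$, put
$$\|v\|_T^2=\langle v,Tv\rangle,\qquad [v]_T^2=\langle v,(I+T)^{-1}v\rangle,\qquad D(T)=\log\det(I+T),$$
and $T^0=I$. Thus $\|v\|_\Sigma^2=E\langle Z_1,v\rangle^2$. Let $Q$ be the spectral projection of $T$ on the eigenvalues above one, and let $Q'=I-Q$. Then
$$\|Q'v\|^2+\|Qv\|_{T^{-1}}^2\le2[v]_T^2.\tag{2}$$

We write $f\sim\mathcal N(K)$ if $f$ is centred Gaussian with $E\langle f,v\rangle^2=\|v\|_K^2$. A kernel $\kappa$ corresponds to the matrix $K=p^{-1}\{\kappa(s_j,s_l)\}$. If $\mathcal H_\kappa$ is its reproducing kernel Hilbert space, the ridge regression identity reads
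$$[v]_{cK}^2=\min_{h\in\mathcal H_\kappa}\{\|v-h\|^2+c^{-1}\|h\|_{\mathcal H_\kappa}^2\}.\tag{3}$$
The letter $C$ and the symbols $\lesssim,\asymp$ involve constants independent of $n$ and $p$. For matrices they refer to the semidefinite order $\preceq$.

**Definition 1.** A stationary kernel is *Matérn of order* $a>d/2$ if its spectral density is $\asymp(1+|\omega|^2)^{-a}$. Images are Matérn of order $a$ if $\mathcal B=[0,1]^d$ and the $Z_i$ are independent centred Gaussian fields with such a kernel. The *regular grid* is $m^{-1}\{1,\dots,m\}^d$.

The exponential covariance has order $(d+1)/2$. We write $\mathcal C^q(H)$ for the closed Hölder ball of order $q>0$ and radius $H$ on $[0,1]^d$.

### 3.2 Conditions for Theoretical Results

The following conditions concern Theorem 2.

**Condition 1.** $\beta_0=g(f_0)$ for a continuous function $f_0$.

This holds whenever $\beta_0$ is continuous and the sets $\{\beta_0>0\}$ and $\{\beta_0<0\}$ have disjoint closures. Indeed, take $f_0=\beta_0+\lambda\phi$, where $\phi:\mathcal B\to[-1,1]$ is continuous and equals $\pm1$ on these closures. The whole parameter class of KRS is therefore covered.

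**Condition 2.** The kernel $\kappa$ is continuous, and $f_0$ lies in the uniform closure of $\mathcal H_\kappa$.

KRS use this support assumption implicitly in their Theorem 1. It holds for all continuous $f_0$ when $\kappa$ is stationary with a positive spectral density.

**Condition 3.** The images are independent and identically distributed with finite second moments. For some $b>0$, $P(|\langle Z_1,v\rangle|\ge b\|v\|_\Sigma)\ge b$ for all $v$ and $n$.

This is stronger in form than (4.3) of KRS, which concerns only vectors with bounded entries. It holds for all Gaussian images, including their example. By the Paley–Zygmund inequality it also holds whenever $E\langle Z_1,v\rangle^4\lesssim\|v\|_\Sigma^4$.

**Condition 4.** There are constants $\gamma\ge0$ and $L\ge1$ and matrices $A=A_n\succeq0$ such that
$$A\preceq K\preceq LA,\qquad L^{-1}A^\gamma\preceq\Sigma\preceq LA^\gamma.$$

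This is a link condition of the kind used for inverse problems in Hilbert scales. The eigenvalue condition of KRS is exactly the case $\gamma=0$. The matrices $K$ and $\Sigma$ need not commute.

**Lemma 1.** *On the regular grid, Matérn images of order $a$ and a Matérn prior kernel of order $t$ satisfy Condition 4 with $\gamma=a/t$, for all $a,t>d/2$.*

The last condition serves only to pass from the pixels to all of $\mathcal B$.

**Condition 5.** There is a partition of $\mathcal B$ into cells $\mathcal B_j\ni s_j$, with volumes $O(1/p)$ and maximal diameter tending to zero, such that under the prior
$$\max_j\sup_{s\in\mathcal B_j}\operatorname{var}\{f(s)-f(s_j)\}=O(n^{-1/(1+\gamma)}).$$

Conditions 1, 3 and 5 of KRS imply this: their cells have diameter $O(1/n)$ and their stationary kernel is smooth.

### 3.3 Large Support

From now on, $u=g(f)-g(f_0)$.

**Lemma 2.** (Stability) *Suppose that $\|u\|_{T^\gamma}\le\rho$ and $[f-f_0]_T\le\rho$. If $\gamma\ge1$, then $\|u\|\le3\rho$. If $0<\gamma<1$ and $\rho\le1$, then $\|u\|\le C_\lambda\rho^{(1+\gamma)/2}$.*

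The soft-thresholding map is Lipschitz for $\|\cdot\|$, but this alone gives too little prior mass in the much weaker norm $\|\cdot\|_\Sigma$. The next theorem gives the bound we need.

**Theorem 1.** (Large Support) *Let $f\sim\mathcal N(K)$ with $0\preceq A\preceq K\preceq LA$. Let $c>0$, $T=cA$ and $r\ge1$, and let $\delta>0$ satisfy $\delta^2\ge D(T)/c+[f_0]_T^2$. Then*
$$P\big(\|u\|_{I+T^r}\le C\delta\big)\ge\tfrac12\exp(-Cc\,\delta^{2/r}).$$
*If $r=1$, then $C$ depends only on $L$. In general it also depends on $r$, $\lambda$ and upper bounds for $\delta$, $\|f_0\|$ and $\operatorname{tr}K$.*

*Proof.* We may assume that $A$ is invertible. Otherwise, add $\epsilon I$ to $A$ and $K$, double $\delta$, and let $\epsilon\downarrow0$, applying the portmanteau theorem to the closed event $\{\|u\|_{I+T^r}\le 2C\delta\}$.

Write $f=f_1+f_2$ with independent $f_1\sim\mathcal N(A)$ and $f_2\sim\mathcal N(K-A)$. Given $f_2$, define
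$$U(y)=g(y+f_2)-g(f_0),\qquad\Phi(y)=y+T^rU(y).$$
The map $T^{-r}\Phi$ is the Lipschitz gradient of a strongly convex function. Hence $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^p$. Almost everywhere its derivative is $I+T^rJ$, where $J$ is diagonal with entries in $\{0,1\}$, and
$$1\le\det(I+T^rJ)=\det(I+T^{r/2}JT^{r/2})\le\det(I+T^r)\le e^{rD(T)}.$$
Let $z\sim\mathcal N(A)$ be independent of $f_2$, and put $y=\Phi^{-1}(z)$. A change of variables gives, for every Borel set $G$,
$$P\{(\Phi(f_1),f_2)\in G\}\ge e^{-rD(T)}E\big[1_G(z,f_2)\,e^{-c\Delta/2}\big],\qquad\Delta=\|y\|_{T^{-1}}^2-\|z\|_{T^{-1}}^2.\tag{4}$$
Take
$$G=\{[z]_T^2\le8\delta^2,\quad [f_2]_T^2\le8L\delta^2,\quad\|f_2\|^2\le8\operatorname{tr}K\}.$$
Since $\operatorname{tr}\{A(I+T)^{-1}\}\le D(T)/c\le\delta^2$, Markov's inequality gives $P\{(z,f_2)\in G\}\ge1/2$.

Fix $(z,f_2)\in G$ and write $U=U(y)$. By (1) and $z=y+T^rU$,
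$$\|U\|_{I+T^r}^2\le\langle U,\,z+f_2-f_0\rangle.$$
Since $I+T\preceq2(I+T^r)$, the Cauchy–Schwarz inequality yields
$$\|U\|_{I+T^r}\le\sqrt2\,[z+f_2-f_0]_T\le C\delta.\tag{5}$$
So the event on the left of (4) implies the event in the theorem.

It remains to bound $\Delta$. By (2) and (5), the contribution of the range of $Q'$ is
$$\langle Q'U,T^{2r-1}U\rangle-2\langle Q'z,T^{r-1}U\rangle\le\|U\|^2+2\|Q'z\|\,\|U\|\le C\delta^2.$$
By Hölder's inequality, the contribution of the range of $Q$ is at most
$$\|Qy\|_{T^{-1}}^2\le\|Qy\|_{T^{-r}}^{2/r}\,\|y\|^{2-2/r}.$$
Here $\|Qy\|_{T^{-r}}\le\|Qz\|_{T^{-1}}+\|U\|_{T^r}\le C\delta$. If $r>1$, we also use $\|y\|\le\lambda+\|f_0\|+\|U\|+\|f_2\|\le C$. Thus $\Delta\le C\delta^{2/r}$ on $G$. Finally $D(T)\le c\delta^2\le Cc\delta^{2/r}$, and (4) gives the result. ∎

### 3.4 Posterior Consistency

Our sieves are the ellipsoids $\mathcal E(T,\rho)=\{f:[f]_T\le\rho\}$.

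**Lemma 3.** (Sieves) *Let $T=cA$.*

*(a) If $f\sim\mathcal N(K)$ and $K\preceq LA$, then $P\{f\notin\mathcal E(T,\rho)\}\le\exp\{D(T)/2-c\rho^2/(2L)\}$.*

*(b) Let $\gamma\ge0$ and $r=\max(1,\gamma)$. Then $g\{\mathcal E(T,\rho)\}$ is a union of at most $\exp\{2(1+r)D(T)\}$ sets of $\|\cdot\|_{T^\gamma}$-diameter at most $8\rho$.*

**Lemma 4.** (Tests) *Either let the images be fixed and $S=\hat\Sigma$, or assume Condition 3 and let $S=\Sigma$. Let $R>0$, $0<\theta\le1$ and $\rho\ge R/\sqrt n$. Suppose that a prior $\Pi$ and a set $\mathcal F$ of latent functions satisfy*
$$\Pi(n\|u\|_S^2\le\theta R^2)\ge e^{-R^2},\qquad\Pi(\mathcal F^c)\le e^{-4R^2},$$
*and that $g(\mathcal F)$ is a union of at most $e^{n\rho^2}$ sets of $\|\cdot\|_S$-diameter at most $\rho$. For fixed images,*
$$E_0\Pi(f\notin\mathcal F\text{ or }\|u\|_S>M_0\rho\mid\mathcal D_n)\le4e^{-R^2},$$
*where $M_0$ is absolute. Under Condition 3 the bound is $4e^{-R^2}+\theta$, with $M_0=M_0(b)$, provided that $M_0\rho\le1$.*

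**Theorem 2.** (Posterior Consistency) *Let $\beta\sim\mathcal{STGP}(\lambda,\kappa)$ and assume Conditions 1–4. Put*
$$c_n=n^{1/(1+\gamma)},\qquad\delta_n^2=\frac{1+D(c_nK)}{c_n}+[f_0]_{c_nK}^2,\qquad\vartheta=\begin{cases}1,&\gamma=0,\\(1+\gamma)/2,&0<\gamma<1,\\1/\gamma,&\gamma\ge1.\end{cases}$$
*Then $\delta_n\to0$ and, for every $M_n\to\infty$,*
$$E_0\Pi\big(\|\beta-\beta_0\|>M_n\delta_n^{\vartheta}\mid\mathcal D_n\big)\to0.$$
*If Condition 5 also holds, then $E_0\Pi(\|\beta-\beta_0\|_{L^2(\mathcal B)}>\epsilon\mid\mathcal D_n)\to0$ for every $\epsilon>0$.*

Subject to the remarks after Conditions 2 and 3, the case $\gamma=0$ contains Theorem 2 of KRS, strengthens $L^1$ to $L^2$, and adds a rate over the pixels. The prior does not depend on $n$ or on $\gamma$.

**Corollary 1.** *On the regular grid, let the images be Matérn of order $a$ and let $\kappa$ be Matérn of order $t$. For all $a,t>d/2$, the posterior is consistent in $\|\cdot\|$ at every $\beta_0$ satisfying Condition 1. If $t\ge a$ and $f_0\in\mathcal C^q(H)$, it contracts at the rate $n^{-\min(q,\,t-d/2)/(4t)}$.*

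### 3.5 Adaptation and Minimax Rates

Conditions 3 and 4 can be removed by taking the kernel from the images. Fix $\eta\in(0,1]$ and define
$$\ell_k=\max_{0\le j\le k}2^{\eta(k-j)}\{1+D(2^j\hat\Sigma)\},\qquad k=0,1,\dots.$$
Consider the prior
$$\Pi(k)\propto e^{-\ell_k},\qquad f=\frac{2^k}{n}\sum_{i=1}^n\xi_iZ_i,\qquad\beta=g(f),\tag{6}$$
where the $\xi_i$ are independent standard normal variables. Given $k$, this is a soft-thresholded Gaussian process whose kernel is a multiple of the uncentred sample covariance. It does not use the responses. For linear regression, Gaussian priors on the span of the covariates appear in West (2003).

**Theorem 3.** (Oracle Inequality) *Fix any $n$, $p$, images $Z_1,\dots,Z_n$ and $f_0\in\mathbb R^p$, and let $\beta_0=g(f_0)$. Put*
$$\epsilon_*^2=\min_{k\ge0}\Big\{\frac{2^k\ell_k}{n}+[f_0]_{2^k\hat\Sigma}^2\Big\}.$$
*Under the prior (6), for every $\epsilon\ge\epsilon_*$,*
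$$E_0\Pi(\|\beta-\beta_0\|>M\epsilon\mid\mathcal D_n)\le4\exp\{-(n\epsilon^2)^{\eta/(1+\eta)}\},$$
*where $M$ depends only on $\eta$.*

**Corollary 2.** *Use the prior (6). Let the images be independent copies of a mean-square continuous field $Z$, and put $\Gamma(s,s')=E\{Z(s)Z(s')\}$.*

*(a) Suppose that the empirical measures of the pixels converge weakly to $\mu$, and that the integral operator of $\Gamma$ is injective on $L^2(\mu)$. Then the posterior is consistent in $\|\cdot\|$ at every $\beta_0$ satisfying Condition 1.*

*(b) Suppose that the images are Matérn of order $a$ and that $\eta<d/(2a)$. For any pixels, any $0<q<a$ and any $M_n\to\infty$,*
$$\sup_{f_0\in\mathcal C^q(H)}E_0\Pi\big(\|\beta-\beta_0\|>M_nn^{-q/(2q+2a+d)}\mid\mathcal D_n\big)\to0.$$

Injectivity is the usual identifiability condition. Part (a) allows arbitrarily fast eigenvalue decay and needs only two moments. In part (b), the prior uses neither $q$ nor $H$, and only an upper bound for $a$.

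**Theorem 4.** (Minimax Rates) *Let the images be Matérn of order $a$ on the regular grid with $m\ge\sqrt n$, and let $H>\lambda$. Then*
$$\inf_{\hat\beta}\sup_{f_0\in\mathcal C^q(H)}E_0\|\hat\beta-g(f_0)\|^2\asymp\begin{cases}n^{-2q/(2q+2a+d)},&q<a+d/2,\\ n^{-1/2},&q>a+d/2\ \text{ and }\ a>3/2.\end{cases}$$

So the rate in Corollary 2(b) is optimal. When $a>3/2$, which is automatic for $d\ge3$, no procedure can extend that rate beyond $q=a+d/2$. The exponent in Corollary 1 approaches the optimal value $1/4$ as $q=t-d/2\to\infty$.

## 4 Discussion

The soft-thresholded Gaussian process remains consistent when the correlation range of the image stays fixed as the resolution increases. The kinks created by thresholding have no effect on the minimax rate for $q<a+d/2$. For larger $q$ and $a>3/2$ they determine it.

We have not shown that a posterior attains the minimax rate for $q\ge a$; the estimator used for Theorem 4 is not Bayesian and uses $\Sigma$, $q$ and $H$. The minimax rate for $a\le3/2$ and $q>a+d/2$ is also left open. Our results concern estimation, and we neither use nor extend the exact sign consistency stated in Theorem 3 of KRS.

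## Appendix 1: Matérn Kernels

We use three classical facts.

- On the cube, the reproducing kernel Hilbert space of a Matérn kernel of order $a$ is the Sobolev space $H^a$, with an equivalent norm.
- Its unit ball has supremum-norm metric entropy $O(\epsilon^{-d/a})$ (Birman and Solomjak, 1967).
- By periodic extension and Jackson's theorem, every $f\in\mathcal C^q(H)$ has an expansion
$$f=\sum_{l\ge0}f^{(l)},\qquad\sup_{\mathbb R^d}|f^{(l)}|\lesssim2^{-lq},\tag{7}$$
where $f^{(l)}$ is a trigonometric polynomial of period 2 and degree at most $2^l$ in each coordinate.

**Lemma A1.** *Let $\kappa$ be Matérn of order $a$, let the pixels in $[0,1]^d$ be arbitrary, and let $x\ge1$. Then $D(xK)\lesssim x^{d/(2a)}$. If $f_0\in\mathcal C^q(H)$ with $q<a$, there is $h\in\mathcal H_\kappa$ with*
$$\|f_0-h\|_\infty^2+x^{-1}\|h\|_{\mathcal H_\kappa}^2\lesssim x^{-q/a}.$$

*Proof.* Let $\tau_j$ be the $j$th largest eigenvalue of $K$. The restriction to the pixels of the unit ball of $\mathcal H_\kappa$ contains a $j$-dimensional ball of radius $\sqrt{\tau_j}$. Covering it takes at least $2^j$ balls of half that radius. The entropy bound gives $\tau_j\lesssim j^{-2a/d}$, and summing $\log(1+x\tau_j)$ proves the first claim.

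For the second, take $h=\sum_{l\le J}f_0^{(l)}$ with $2^J\asymp x^{1/(2a)}$. Then $\|f_0-h\|_\infty\lesssim2^{-Jq}$ and $\|h\|_{H^a}\lesssim2^{J(a-q)}$. ∎

### Proof of Lemma 1

Let $|\cdot|$ be the $\ell^2$ norm. Let $\mathsf R$ restrict sequences on $\mathbb Z^d$ to $\{1,\dots,m\}^d$, and let $\Lambda$ be the Fourier multiplier $(1+m^2|\theta|^2)^{-1}$, $\theta\in[-\pi,\pi]^d$. A kernel of order $t$ with spectral density $\varrho$ has matrix $\mathsf R\mathsf C\mathsf R^*$, where $\mathsf C$ is the multiplier
$$(2\pi)^d\sum_{k\in\mathbb Z^d}\varrho\{m(\theta+2\pi k)\}\asymp(1+m^2|\theta|^2)^{-t}.$$
Thus $K\asymp\mathsf R\Lambda^t\mathsf R^*$ and $\Sigma\asymp\mathsf R\Lambda^a\mathsf R^*$. Fix an integer $N\ge\max(a,t)$ and put $G=\mathsf R\Lambda^N\mathsf R^*$. It suffices to prove, uniformly in $m$, that
$$\mathsf R\Lambda^\nu\mathsf R^*\asymp G^{\nu/N},\qquad0\le\nu\le N,\tag{8}$$
because we can then take for $A$ a constant multiple of $G^{t/N}$.

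We construct an extension $\mathsf E$, with $\mathsf{RE}=I$, such that $\mathsf{ER}$ is uniformly bounded for both $|y|$ and $|\Lambda^{-N/2}y|$. For bounded $m$, extension by zero will do. For large $m$ we use a discrete Hestenes reflection.

First let $d=1$ and number the grid from zero. Choose $b_1,\dots,b_N$ with $\sum_kb_kk^i=(-1)^i$ for $0\le i<N$. Extend $y$ by $\tilde y(-j)=\sum_kb_ky(kj)$ for $0\le j\le(m-1)/N$, and similarly at the other end. This rule reproduces polynomials of degree below $N$.

With $\nabla$ the unit difference, we have $|\nabla^i\tilde y|\lesssim|\nabla^iy|$ on the extended range for $0\le i\le N$. Indeed, a difference with step $k\le N$ is a bounded combination of nearby unit differences of the same order. A difference straddling an endpoint is a fixed finite functional of $y$ that annihilates polynomials of degree below $i$, so it is also such a combination.

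Now multiply $\tilde y(j)$ by $\chi(j/m)$, where $\chi$ is smooth, equals one on $[0,1]$, and vanishes at distance $1/(4N)$ or more from it. The discrete Leibniz rule gives both bounds. For $d>1$, apply this operator in each coordinate. It commutes with differences in the other coordinates, and
$$|\Lambda^{-N/2}y|^2\asymp|y|^2+m^{2N}\sum_{i=1}^d|\nabla_i^Ny|^2,$$
so both bounds persist.

Finally,
$$x^{\rm T}(\mathsf R\Lambda^\nu\mathsf R^*)^{-1}x=\min\{|\Lambda^{-\nu/2}y|^2:\mathsf Ry=x\}.\tag{9}$$
Hence the inequalities
$$|\Lambda^{-\nu/2}\mathsf Ex|\lesssim|G^{-\nu/(2N)}x|,\qquad|G^{-\nu/(2N)}\mathsf Ry|\le|\Lambda^{-\nu/2}y|$$
hold at $\nu=0$ and $\nu=N$. By interpolation of Hilbert scales (the Heinz inequality), they hold for all intermediate $\nu$. Together with (9), they give (8). ∎

## Appendix 2: Remaining Proofs

### Proof of Lemma 2

Put $v=f-f_0$. By (1) and (2),
$$\|u\|^2\le\langle u,Q'v\rangle+\langle u,Qv\rangle\le\sqrt2\rho\|u\|+\rho\|Qv\|_{T^{-\gamma}}.$$
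If $\gamma\ge1$, the last norm is at most $\sqrt2\rho$, so $\|u\|\le3\rho$. If $0<\gamma<1$, Hölder's inequality and $\|v\|\le\|u\|+2\lambda$ bound it by
$$(\sqrt2\rho)^\gamma\|v\|^{1-\gamma}\le\sqrt2\rho^\gamma(1+2\lambda+\|u\|).$$
Solving the quadratic inequality gives the claim. ∎

### Proof of Lemma 3

(a) Apply Markov's inequality to
$$E\exp\Big\{\frac{c[f]_T^2}{2L}\Big\}=\det\Big\{I-\frac cL(I+T)^{-1/2}K(I+T)^{-1/2}\Big\}^{-1/2}\le\det(I+T)^{1/2}.$$

(b) For $V\succeq0$ with eigenvalues $\tau_j$, put $N(V)=\prod_{\tau_j>1}(1+\tau_j)^2$. We claim that $N(V)$ balls of $\|\cdot\|$-radius $2\rho$ cover $\mathcal E(V,\rho)$.

Take $\rho=1$. The component on the eigenvalues at most one has norm at most $\sqrt2$. The other component lies in an ellipsoid with semi-axes $\sqrt{1+\tau_j}>\sqrt2$. Balls of radius $1/\sqrt2$ around a maximal $\sqrt2$-separated subset are disjoint and lie in $3/2$ times this ellipsoid. Their number is at most $\prod_{\tau_j>1}(3/\sqrt2)\sqrt{1+\tau_j}\le N(V)$. This proves the claim.

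Since $g$ is 1-Lipschitz, $N(T)$ balls of radius $2\rho$ cover $g\{\mathcal E(T,\rho)\}$. The matrix $T^{\gamma/2}$ maps each ball into a translate of $\mathcal E(T^\gamma,2\rho)$, which is covered by $N(T^\gamma)$ balls of radius $4\rho$. Finally, $\log N(T)\le2D(T)$ and $\log N(T^\gamma)\le2rD(T)$. ∎

### Proof of Lemma 4

Let $\mathcal I$ be the prior integral of the likelihood ratio against $\beta_0$. Let $\Pi'$ be the prior conditioned on $n\|u\|_S^2\le\theta R^2$, and put $V=\int\sum_i\langle Z_i,u\rangle^2d\Pi'$. Jensen's inequality gives
$$\log\mathcal I\ge-R^2-V/2+\sum_ie_i\int\langle Z_i,u\rangle\,d\Pi'.$$
Given the images, the last term is centred normal with variance at most $V$. For fixed images $V\le R^2$, and for random images $P(V>R^2)\le\theta$. Hence $\mathcal I\ge e^{-3R^2}$ outside an event of probability at most $e^{-R^2}$, or $e^{-R^2}+\theta$, respectively.

For fixed images let $\mathsf d(\beta,\beta')=\|\beta-\beta'\|_S$. For random images let $\mathsf d$ be the Hellinger distance, so that $\mathsf d^2(\beta,\beta')=1-E\exp(-\langle Z_1,\beta-\beta'\rangle^2/8)$. Condition 3 then gives
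$$(b^3/16)\min(\|\beta-\beta'\|_S^2,1)\le\mathsf d^2(\beta,\beta')\le\|\beta-\beta'\|_S^2/8.$$
In both cases there is a test of $\beta_0$ against $\{\beta:\mathsf d(\beta,\beta_1)\le\mathsf d(\beta_0,\beta_1)/2\}$ with both errors at most $\exp\{-c_0n\,\mathsf d^2(\beta_0,\beta_1)\}$, where $c_0>0$ is absolute. These are the normal half-space test and the Le Cam–Birgé test (Ghosal and van der Vaart, 2017, Appendix D).

Take one such test for each covering set that contains a point $\beta_1$ with $\|\beta_1-\beta_0\|_S>M_0\rho$, and form their maximum. For large $M_0$, its type I error is at most $e^{-R^2}$ and its type II error on these sets is at most $e^{-4R^2}$. By Fubini's theorem, the expected posterior mass in question, on the event that the test accepts and $\mathcal I\ge e^{-3R^2}$, is at most $e^{3R^2}\cdot2e^{-4R^2}$. Adding the three bounds proves the lemma. ∎

### Proof of Theorem 2 and Corollary 1

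Write $c=c_n$. Expand $\kappa$ in an orthonormal basis of $\mathcal H_\kappa$. By Dini's theorem the expansion converges uniformly on the diagonal. So for each $\epsilon>0$ there is $J$, independent of the pixels, such that $K=K'+K''$ with $K',K''\succeq0$, $\operatorname{rank}K'\le J$ and $\operatorname{tr}K''\le\epsilon$. Then
$$D(cK)\le D(cK')+D(cK'')\le J\log(1+Cc)+c\epsilon,$$
so $D(cK)/c\to0$. By (3) and Condition 2, $[f_0]_{cK}\to0$. Thus $\delta_n\to0$.

Put $T=cA$, $r=\max(1,\gamma)$ and $\delta=\sqrt L\,\delta_n$. Condition 4 gives $\delta^2\ge D(T)/c+[f_0]_T^2$ and
$$L^{-1}cT^\gamma\preceq n\Sigma\preceq LcT^\gamma\preceq Lc(I+T^r).\tag{10}$$
Choose $w_n\to\infty$ with $w_n\le M_n$ and $w_n\delta^{2/r}\to0$, and set $R^2=w_nc\,\delta^{2/r}$. Then $R\to\infty$, $R^2=o(c)$ and $D(T)=o(R^2)$. Theorem 1 and (10) give the prior mass hypothesis of Lemma 4 for large $n$, with $\theta=C/w_n$.

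Let $\mathcal F=\mathcal E(T,C_1R/\sqrt c)$. For large $C_1$, Lemma 3(a) gives $\Pi(\mathcal F^c)\le e^{-4R^2}/2$. Lemma 3(b) and (10) give the covering hypothesis with $\rho=CR/\sqrt n$, which tends to zero because $c\le n$. By Lemma 4 and (10), with expected posterior probability tending to one,
$$\|u\|_{T^\gamma}+[f-f_0]_T\le CR/\sqrt c=C\sqrt{w_n}\,\delta^{1/r}.$$
For $\gamma=0$ this gives the stated rate directly. For $\gamma>0$, apply Lemma 2.

Now assume Condition 5. Let $\bar f$ equal $f(s_j)$ on $\mathcal B_j$. Under the prior, $f-\bar f$ is a centred Gaussian element of $L^2(\mathcal B)$ with second moment at most $v_n=C/c$. Diagonalization and Jensen's inequality give $E\exp\{\|f-\bar f\|_{L^2}^2/(4v_n)\}\le\sqrt2$. Since $R^2=o(c)$, for fixed $\epsilon>0$ and large $n$ we have $\Pi(\|f-\bar f\|_{L^2}>\epsilon)\le e^{-4R^2}/2$. We may therefore intersect $\mathcal F$ with $\{\|f-\bar f\|_{L^2}\le\epsilon\}$ in the argument above. On that set,
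$$\|\beta-\beta_0\|_{L^2}\le\epsilon+C\|u\|+\|\bar f_0-f_0\|_{L^2},$$
and the last term tends to zero by uniform continuity. This proves the theorem.

In Corollary 1, Conditions 2 and 3 hold, and Lemma 1 gives Condition 4. With $q'=\min(q,t-d/2)$, Lemma A1 and (3) give $\delta_n^2\lesssim c^{-q'/t}=n^{-q'/(t+a)}$. For $t\ge a$ we have $\vartheta=(t+a)/(2t)$, which gives the rate. ∎

### Proof of Theorem 3

All constants in this proof depend only on $\eta$. Put
$$A_k=4^k\hat\Sigma/n,\qquad c_k=n2^{-k},\qquad T_k=c_kA_k=2^k\hat\Sigma,\qquad v_k=\ell_k/c_k.$$
Given the index $k$, we have $f\sim\mathcal N(A_k)$. Since $D(2T)\le2D(T)$,
$$\ell_k\ge2^{\eta k},\qquad2^\eta\ell_k\le\ell_{k+1}\le2\ell_k,\qquad2v_k\le v_{k+1}\le4v_k.$$
From now on let $k$ be the first index with $v_k\ge\epsilon^2$. A minimizer $k_*$ in the definition of $\epsilon_*$ has $v_{k_*}\le\epsilon^2$, so $k_*\le k$. Therefore
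$$[f_0]_{T_k}^2\le\epsilon^2\le v_k\le4\epsilon^2.$$

Apply Theorem 1 with $r=L=1$ and $\delta^2=2v_k$. We have $n\|u\|_{\hat\Sigma}^2=c_k\|u\|_{T_k}^2$ and $\Pi(k)\ge e^{-\ell_k}/C$. So the prior mass hypothesis of Lemma 4 holds with $\theta=1$ and $R^2=C_1\ell_k$, for some $C_1\ge1$.

Put $k'=k+j$. The prior probability of an index above $k'$ is at most
$$e^{\ell_0}\sum_{i>j}\exp(-2^{\eta i}\ell_k)\le e^{-4R^2}/2$$
when $j=j(\eta)$ is large, because $1\le\ell_0\le\ell_k$. For indices $i\le k'$ we have $A_i\preceq A_{k'}$. Also $D(T_{k'})\le2^j\ell_k$ and $c_{k'}=2^{-j}c_k$. By Lemma 3(a), the set $\mathcal F=\mathcal E(T_{k'},C_2\sqrt{v_k})$ satisfies $\Pi(\mathcal F^c)\le e^{-4R^2}$ for large $C_2$. Lemma 3(b) with $\gamma=1$ gives the covering hypothesis with $\rho=C\sqrt{\ell_k/n}$.

By Lemma 4, outside a set of expected posterior mass at most $4e^{-\ell_k}$,
$$\|u\|_{T_{k'}}+[f-f_0]_{T_{k'}}\le C\sqrt{v_k}.$$
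Lemma 2 then gives $\|u\|\le M\epsilon$. Finally, $\ell_k^{1+1/\eta}\ge2^k\ell_k\ge n\epsilon^2$. ∎

### Proof of Corollary 2

The ridge identity for the sample covariance is
$$[f_0]_{x\hat\Sigma}^2=\min_{w\in\mathbb R^n}\Big\{\Big\|f_0-\frac1n\sum_iw_iZ_i\Big\|^2+\frac1{nx}\sum_iw_i^2\Big\}.$$
Let $w=w(Z)$ be square integrable and put $h(s)=E\{wZ(s)\}$. These functions $h$ make up $\mathcal H_\Gamma$. Choosing $w_i=w(Z_i)$ gives
$$E[f_0]_{x\hat\Sigma}^2\le\|f_0-h\|^2+\frac{Ew^2}{x}+\frac{E(w^2\|Z\|^2)}{n}.\tag{11}$$

(a) Injectivity makes $\mathcal H_\Gamma$ dense in $L^2(\mu)$. Truncating $w$ shows that the functions $h$ arising from bounded $w$ are also dense. They are continuous, so $\|f_0-h\|\to\|f_0-h\|_{L^2(\mu)}$. For fixed $k$, $E\ell_k$ is bounded, because $D(T)\le\operatorname{tr}T$. Use (11) with $x=2^k$, let $n\to\infty$, then let $k\to\infty$, and then take the infimum over $h$. This gives $E\epsilon_*^2\to0$. Theorem 3, applied conditionally on the images with any fixed $\epsilon>0$, proves consistency.

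(b) Concavity of the log determinant and Lemma A1 give $ED(x\hat\Sigma)\le D(x\Sigma)\lesssim x^{d/(2a)}$. Bounding the maximum in $\ell_k$ by a sum and using $\eta<d/(2a)$, we get $E\ell_k\lesssim2^{kd/(2a)}$.

Take $h$ from Lemma A1 and represent it by a variable $w$ in the Gaussian linear span of $Z$. Then $Ew^2=\|h\|_{\mathcal H_\Gamma}^2$ and $E(w^2\|Z\|^2)\lesssim Ew^2$. For $x=2^k\le n$, (11) yields
$$E\epsilon_*^2\lesssim n^{-1}x^{1+d/(2a)}+x^{-q/a}.$$
With $x\asymp n^{2a/(2q+2a+d)}$, this is $O(n^{-2q/(2q+2a+d)})$, uniformly over $\mathcal C^q(H)$. Markov's inequality and Theorem 3 finish the proof. ∎

### Proof of Theorem 4

*Upper bounds.* The matrix $\Sigma$ is invertible, and $\tilde\beta=\Sigma^{-1}n^{-1}\sum_iY_iZ_i$ is unbiased for $\beta_0$. Let $\mathcal T_l$ be the real orthonormal trigonometric basis functions of period 2 and degree at most $2^l$. There are $O(2^{ld})$ of them. The norm $\|\phi\|_{\Sigma^{-1}}$ is the least reproducing kernel norm of a function agreeing with $\phi$ at the pixels. Gaussian fourth moments therefore give, for $\phi\in\mathcal T_l$,
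$$E_0\langle\tilde\beta-\beta_0,\phi\rangle^2\lesssim n^{-1}\|\phi\|_{\Sigma^{-1}}^2\lesssim n^{-1}4^{la}.$$
Choose $2^J\asymp n^{1/(2q+2a+d)}$ and define the seminorm
$$\mathsf N(v)=\sum_{l\le J}2^{-lq}\Big(\sum_{\phi\in\mathcal T_l}\langle v,\phi\rangle^2\Big)^{1/2}.$$
Let $\hat f$ be a measurable minimizer of $\mathsf N\{g(f)-\tilde\beta\}$ over the compact set $\mathcal C^q(H)$, and put $u=g(\hat f)-\beta_0$. Then $\mathsf N(u)\le2\mathsf N(\tilde\beta-\beta_0)$. Expand $\hat f-f_0$ as in (7). By Parseval's identity, the coefficients of its $l$th term have Euclidean norm $O(2^{-lq})$. So (1) gives
$$\|u\|^2\le\langle u,\hat f-f_0\rangle\lesssim\mathsf N(u)+2^{-Jq}\|u\|.$$
Consequently
$$E_0\|u\|^2\lesssim n^{-1/2}\sum_{l\le J}2^{l(a+d/2-q)}+4^{-Jq},$$
which gives both upper bounds.

*Reduction for the lower bounds.* The Kullback–Leibler divergence between the data laws at $\beta$ and $\beta+v$ is $n\|v\|_\Sigma^2/2$. We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). If the model contains $\beta+\sum_k\omega_kv_k$ for all binary vectors $\omega$, where the $v_k$ are orthogonal and $n\|v_k\|_\Sigma^2\lesssim1$, then the minimax squared risk is $\gtrsim\sum_k\|v_k\|^2$.

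*First lower bound.* Let $h\asymp n^{-1/(2q+2a+d)}$ be a multiple of $1/m$; note that $mh\to\infty$. Fix an integer $N>a$ and a nonzero smooth function $\phi$ supported in $(0,1)^d$. Let $\psi$ be its $N$th unit difference in the first coordinate. Place $\asymp h^{-d}$ functions
$$v_k=\epsilon h^q\psi\{(\cdot-z_k)/h\}$$
in the cube, with disjoint supports and with each $z_k$ a grid point. For a small fixed $\epsilon$, all the functions $(\lambda+H)/2+\sum_k\omega_kv_k$ belong to $\mathcal C^q(H)$ and exceed $\lambda$. On them $g$ is a translation. Also $\|v_k\|^2\asymp h^{2q+d}$.

An $N$th difference of $Z$ with step $h$ has variance
$$\lesssim\int\min(1,h|\omega|)^{2N}(1+|\omega|^2)^{-a}d\omega\lesssim h^{2a-d}.$$
Summation by parts and Minkowski's inequality give $\|v_k\|_\Sigma\lesssim h^{q+d}h^{a-d/2}\asymp n^{-1/2}$. Assouad's lemma gives the lower bound $h^{2q}$.

*Second lower bound.* Let $a>3/2$, and let $w=l/m\asymp n^{-1/6}$ with $l\ge2$ an integer. Write $x$ for the first coordinate and put
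$$f_0=\lambda+\epsilon(w-x),\qquad f_1=\lambda+\epsilon\theta(2w-x),\qquad\theta=\frac{l-1}{4l-2}\in[\tfrac16,\tfrac14].$$
For a small fixed $\epsilon$, both functions lie in $\mathcal C^q(H)$ and exceed $-\lambda$. The difference
$$v=g(f_0)-g(f_1)=\epsilon\{(w-x)_+-\theta(2w-x)_+\}$$
sums to zero over the grid, by the choice of $\theta$. The pixels with $w\le x\le2w$ give $\|v\|^2\gtrsim w^3$.

Let $\bar Z(x)$ be the average of $Z(x,\cdot)$ over the other $d-1$ grid coordinates, and put
$$F(\omega')=m^{1-d}\sum_{j\in\{1,\dots,m\}^{d-1}}e^{\mathrm i\,j\cdot\omega'/m}.$$
The integral of $|F|^2$ over each cube $2\pi mk+[-\pi m,\pi m]^{d-1}$ is $(2\pi)^{d-1}$. Hence, for $x\ge1/m$,
$$\begin{aligned}\operatorname{var}\{\bar Z(x)-\bar Z(0)\}&\lesssim\int|e^{\mathrm ix\omega_1}-1|^2|F(\omega')|^2(1+|\omega|^2)^{-a}d\omega\\&\lesssim x^2\int\frac{\omega_1^2\,d\omega_1}{(1+\omega_1^2)^a}+\sum_{k\in\mathbb Z^{d-1}\setminus\{0\}}(m|k|)^{1-2a}\lesssim x^2,\end{aligned}$$
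where we used $a>3/2$ and $a>d/2$. For $d=1$, we have $F=1$ and the sum is empty. Since $v$ sums to zero,
$$\langle Z,v\rangle=m^{-1}\sum_{j\le2l}v(j/m)\{\bar Z(j/m)-\bar Z(0)\}.$$
Thus $\|v\|_\Sigma\lesssim w^3\asymp n^{-1/2}$. Assouad's lemma with this single perturbation gives the lower bound $\|v\|^2\gtrsim n^{-1/2}$. ∎

## References

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* 2, 295–317.

Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20, 1411–1421.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101, 395–408.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

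Giordano, M. and Szabó, B. (2026). On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

Gugushvili, S., van der Vaart, A. W. and Yan, D. (2020). Bayesian linear inverse problems in regularity scales. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2081–2107.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Jin, B., Lorenz, D. A. and Schiffler, S. (2009). Elastic-net regularization: error estimates and active set methods. *Inverse Problems* 25, 115022.

Kang, J., Reich, B. J. and Staicu, A.-M. (2016). Scalar-on-image regression via the soft-thresholded Gaussian process. arXiv:1604.03192, whose numbering we follow. Published in *Biometrika* 105 (2018), 165–184.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

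Nickl, R. (2023). *Bayesian Non-linear Statistical Inverse Problems*. EMS Press.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 166–187.

Roy, A. and Lan, Z. (2022). Double soft-thresholded model for multi-group scalar on vector-valued image regression. arXiv:2206.09819.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Üstünel, A. S. and Zakai, M. (1997). The change of variables formula on Wiener space. *Séminaire de Probabilités* 31, 24–39.

West, M. (2003). Bayesian factor regression models in the "large $p$, small $n$" paradigm. In *Bayesian Statistics 7*. Oxford University Press.

Wu, B., Wu, K. and Kang, J. (2025). Bayesian scalar-on-image regression with a spatially varying single-layer neural network prior. *J. Mach. Learn. Res.* 26(116), 1–38.
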